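# A short completeness proof for the epistemic logic of Cops and Robbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ghosh and Liu introduced the logic $\mathsf{ELCR}$ for two players of limited sight moving on a finite graph. Its vertices are named by a fixed finite set of constants, and its knowledge operators cannot be nested. We give a short proof that this logic has a sound and strongly complete calculus, and that it is compact and decidable. For the static fragment we use their calculus unchanged and read a model off a single maximally consistent set, with no existence lemma. For movements, one axiom schema and replacement of equivalents suffice. Some change to their dynamic calculus is unavoidable: one recursion axiom is invalid when there are at least two constants, and completeness fails without replacement. We also derive their completeness theorem for their own calculus with the replacement rule added.

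**Keywords:** Cops and Robbers, Imperfect information, Knowledge updates, Axiomatization, Strong completeness, Decidability

## 1 Introduction

In the game of Cops and Robbers, a pursuer and an evader move along the edges of a graph [10]. Modal logics for its perfect information version are studied in [5, 9]. When the players see only up to a distance $k$, a logic must also record what each knows about the other's position. Li, Ghosh and Liu [8] designed the Epistemic Logic of Cops and Robbers ($\mathsf{ELCR}$) for this purpose. Their main result is a strongly complete axiomatization, from which they obtain compactness and decidability. The proof builds a canonical model from a family of maximally consistent sets and then removes movement operators with ten recursion axioms.

An example shows why less is needed.

**Example 1.** Take the cycle $0\to1\to\dots\to5\to0$ with a loop at each vertex, and let both players have sight $1$. Cop is at $0$ and Robber is at $3$. She locates him in $B=\{2,3,4\}$, and he locates her in $A=\{5,0,1\}$. The situations that someone considers possible form a cross,
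$$(\{0\}\times B)\cup(A\times\{3\}),$$
with the actual situation at its centre. Suppose that Cop moves to $1$. She deletes from $B$ the vertices she now sees, which leaves $\{3,4\}$. Robber replaces $A$ by its set of successors and deletes the vertices he sees, which leaves $\{5,0,1\}$. Cop now knows that Robber is not at $2$. Had she taken the loop at $0$, she would not know this.

Our proof rests on two observations. First, knowledge operators are not nested, so a truth lemma is needed only at the centre of the cross. The other points can be plain pairs of vertices. Second, a move with a named destination is deterministic, so its effect is given by a translation that commutes with the Boolean connectives. A movement operator is a finite conjunction of such translations.

The example also reveals a problem. Since Cop's two moves have different effects, the axiom $[z]\neg\varphi\leftrightarrow\neg[z]\varphi$, called (R2) in [8], is not valid. We therefore state exactly what we prove. All references to [8] concern its arXiv version.

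- The static calculus of [8], unchanged, is sound and strongly complete (Fact 1 and Theorem 1; these are Fact 7 and Theorem 2 of [8]).
- With one more axiom schema and replacement of equivalents, it is sound and strongly complete for all of $\mathsf{ELCR}$ (Theorem 2). The logic is compact and decidable (Corollary 1). The language and semantics are exactly those of [8].
- Every set that is consistent in the dynamic calculus of [8] with replacement is satisfiable (Theorem 3). This is Theorem 4 of [8], whose proof uses replacement tacitly.
- These qualifications are necessary. Theorem 4 of [8] fails without replacement, and the soundness claim in Theorem 3 of [8] fails when there are at least two constants (Fact 3).

No result of [8] is used in the proofs.

*Structure of the paper.* Section 2 recalls the logic. Sections 3 and 4 axiomatize the static fragment and the whole logic. Section 5 treats the original recursion axioms. Section 6 compares the argument with earlier work, and Section 7 concludes. Routine validity checks are in the appendices.

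## 2 Logical language and models

The logic in this section is that of [8]. Fix $k\in\mathbb N$, a set $Pred$ of predicate symbols containing a binary symbol $R$, a finite non-empty set $Cons$ of constants, and $Var=\{x,y\}$. A *term* is a constant or a variable. Throughout, $c,d,e$ range over $Cons$ and $z,w$ over $Var$, and $z'$ is the variable other than $z$.

**Definition 1.** The languages $\mathcal L_{\mathsf B}\subseteq\mathcal L_{\mathsf{BD}}\subseteq\mathcal L$ are given by
$$\begin{aligned}
\mathcal L_{\mathsf B}\ni\alpha&::=P(t_1,\dots,t_m)\mid t_1\equiv t_2\mid\neg\alpha\mid\alpha\land\alpha,\\
\mathcal L_{\mathsf{BD}}\ni\psi&::=\alpha\mid\neg\psi\mid\psi\land\psi\mid[z]\psi,\\
\mathcal L\ni\varphi&::=\psi\mid K_zt\mid K_z\psi\mid\neg\varphi\mid\varphi\land\varphi\mid[z]\varphi.
\end{aligned}$$
Formulas without $[x]$ and $[y]$ are *static*. They form the language $\mathcal L^-$ of the fragment $\mathsf{ELCR}^-$. We write $\langle K_z\rangle$ for $\neg K_z\neg$, and reserve $\alpha,\beta,\gamma$ for formulas of $\mathcal L_{\mathsf B}$.

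A *structure* is a finite first-order structure $(\mathbf D,\mathbf I)$ in which every vertex is named by a constant and has a successor under $\mathbf R=\mathbf I(R)$. We write $\mathbf R[a]$ and $\mathbf R[A]$ for the sets of successors of a vertex $a$ and of a set $A$. The set $\mathbb D^k(a)$ consists of the vertices at distance at most $k$ from $a$, ignoring the direction of edges.

A *situation* is a map $\sigma:Var\to\mathbf D$, also written as the pair $(\sigma(x),\sigma(y))$. The relation $\sigma\models\alpha$ is first-order satisfaction. For a set $C$ of situations, $C\models\alpha$ means that every member satisfies $\alpha$. Let $\alpha[t_1/t_2]$ result from replacing $t_2$ by $t_1$, and let $\sigma[z:=c]$ result from resetting $z$ to $\mathbf I(c)$. As usual, $\sigma\models\alpha[c/z]$ iff $\sigma[z:=c]\models\alpha$.

Because all vertices are named, distance at most $n$ is expressed by the $\mathcal L_{\mathsf B}$-formulas
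$$\mathsf D^0t_1t_2:=t_1\equiv t_2,\qquad
\mathsf D^{n+1}t_1t_2:=\mathsf D^nt_1t_2\lor\bigvee_{t\in Var\cup Cons}\big(\mathsf D^nt_1t\land(Rtt_2\lor Rt_2t)\big).$$
We write $\mathsf V$ for $\mathsf D^kxy$, which says that the players see each other. It is equivalent to $\mathsf D^kyx$.

**Definition 2.** A *$k$-sight model* $M=(\mathbf D,\mathbf I,\Sigma,\sim)$ consists of a structure, a non-empty set $\Sigma$ of situations, and equivalence relations $\sim_x,\sim_y$ on $\Sigma$ such that:

- (i) the members of a $\sim_z$-class agree on $z$;
- (ii) a $\sim_z$-class with a member satisfying $\mathsf V$ is a singleton.

Conditions (i) and (ii) are the two cases of [8, Definition 4]. Given $\sigma\in\Sigma$, we call its $\sim_z$-class the *cell* of $z$ and denote it by $C_z$.

For a set $C$ of situations, let $\mathsf R^z(C)$ consist of all $\tau[z:=c]$ with $\tau\in C$ and $\tau\models Rzc$. We write $\mathsf R^z(\sigma)$ for $\mathsf R^z(\{\sigma\})$.

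**Definition 3.** At a pointed model $(M,\sigma)$, atoms and Boolean connectives have their usual meaning, and:

- $K_zt$ holds iff $t$ has the same value throughout $C_z$;
- $K_z\psi$ holds iff $M,\tau\models\psi$ for all $\tau\in C_z$;
- $[z]\varphi$ holds iff $M',\sigma'\models\varphi$ for all $\sigma'\in\mathsf R^z(\sigma)$.

The *update* $M'=(\mathbf D,\mathbf I,\Sigma',\sim')$ associated with $\sigma'$ has
$$\Sigma'=\begin{cases}\{\sigma'\}&\text{if }\sigma'\models\mathsf V,\\ \{\tau\in\mathsf R^z(C_x\cup C_y):\tau\not\models\mathsf V\}&\text{otherwise,}\end{cases}$$
and $\sim'_w$ is agreement on $w$.

In both cases $\sigma'\in\Sigma'$ and $M'$ satisfies (i) and (ii). Validity and satisfiability always refer to $k$-sight models.

A set $\Gamma$ is *consistent* in a calculus if there is no finite $\Gamma_0\subseteq\Gamma$ with $\vdash\bigwedge\Gamma_0\to\bot$. A calculus is *sound* if its theorems are valid, and *strongly complete* if every consistent set is satisfiable.

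## 3 Axiomatization of the static fragment $\mathsf{ELCR}^-$

For $\mathcal T\subseteq Cons$, put
$$(K_zz'=\mathcal T):=\bigwedge_{c\in\mathcal T}\langle K_z\rangle(z'\equiv c)\land\bigwedge_{c\notin\mathcal T}K_z\neg(z'\equiv c).$$
Table 1 gives the calculus of [8]. In it, $\chi_z$ is any non-empty conjunction of formulas of the forms $K_z\alpha$ and $\langle K_z\rangle\beta$.

**Table 1.** The calculus $\mathbf{ELCR}^-$.

| Name | Axiom or rule |
|---|---|
| (Tau), (MP) | Propositional tautologies and modus ponens |
| (A1)–(A3) | Reflexivity, symmetry and transitivity of $\equiv$ |
| (A4) | $t_1\equiv t_2\to(\alpha\leftrightarrow\alpha[t_1/t_2])$ |
| (Seriality) | $\bigvee_dRcd$ |
| (At-Some-Where) | $\bigvee_cz\equiv c$ |
| ($k$-sight) | $\mathsf D^kzt\to K_zt$ |
| (K) | $K_z(\alpha\to\beta)\to(K_z\alpha\to K_z\beta)$ |
| (T) | $K_z\alpha\to\alpha$ |
| (Knowledge-Ground) | $(K_zz'=\mathcal T)\to\big(K_z\alpha\leftrightarrow\bigwedge_{c\in\mathcal T}\alpha[c/z']\big)$ |
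| (K-Additivity) | From $\chi_z\to\alpha$ infer $\chi_z\to K_z\alpha$ |
| (K-Elimination) | From $\chi_{z'}\to(K_z\alpha\to\beta)$ infer $\chi_{z'}\to(\alpha\to\beta)$ |
| (De-Re-Knowledge) | $t\equiv c\to(K_zt\leftrightarrow K_z(t\equiv c))$ |
| (Structure-Knowledge) | $(\alpha\land\bigwedge_{t\in\mathcal U}K_zt)\to K_z\alpha$, for a set $\mathcal U$ of terms containing those of $\alpha$ |

**Fact 1.** *The axioms of $\mathbf{ELCR}^-$ are valid, and its rules preserve validity.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Every $\Gamma\subseteq\mathcal L^-$ that is consistent in $\mathbf{ELCR}^-$ is satisfiable.*

*Proof.* Extend $\Gamma$ to a maximally consistent set $\Delta\subseteq\mathcal L^-$.

*The centre.* By (A1)–(A4), the relation $t_1\equiv t_2\in\Delta$ is an equivalence on terms that respects membership of atoms in $\Delta$. Let $\mathbf D$ be the set of its classes $\bar t$, and put
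$$\mathbf I(c)=\bar c,\qquad\mathbf I(P)=\{(\bar t_1,\dots,\bar t_m):P(t_1,\dots,t_m)\in\Delta\},\qquad\sigma(z)=\bar z.$$
By (At-Some-Where) and (Seriality), $(\mathbf D,\mathbf I)$ is a structure. Induction on $\alpha$ gives
$$\alpha\in\Delta\iff\sigma\models\alpha.\tag{1}$$

*The cells.* Put
$$\mathcal T_z=\{c:\langle K_z\rangle(z'\equiv c)\in\Delta\},\qquad C_z=\{\sigma[z':=c]:c\in\mathcal T_z\}.$$
By (T), any name of $\sigma(z')$ lies in $\mathcal T_z$, so $\sigma\in C_z$. By maximality, $(K_zz'=\mathcal T_z)\in\Delta$. Hence (Knowledge-Ground) and (1) give
$$K_z\alpha\in\Delta\iff C_z\models\alpha.\tag{2}$$
Define $M$ by taking $\Sigma=C_x\cup C_y$, with the $\sim_z$-classes being $C_z$ and the singletons outside $C_z$.

*The sight condition.* Condition (i) holds by construction. For (ii), suppose that $C_z$ has at least two members, and let $\tau=\sigma[z':=c]$ be any of them. Write $\gamma$ for $z'\equiv c$. Then $\tau$ satisfies $\gamma$ and some other member of $C_z$ does not, so $\langle K_z\rangle\neg\gamma\in\Delta$ by (2).

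By ($k$-sight) and (De-Re-Knowledge), $\vdash(\gamma\land\mathsf D^kzz')\to K_z\gamma$. By (T) and (K-Additivity), $\vdash K_z\gamma\to K_z\neg\neg\gamma$. Contraposition yields
$$\vdash\langle K_z\rangle\neg\gamma\to\neg(\gamma\land\mathsf D^kzz').$$
Applying (K-Additivity) to this theorem, we get $K_z\neg(\gamma\land\mathsf D^kzz')\in\Delta$. By (2), $\tau\not\models\mathsf V$. So $M$ is a $k$-sight model.

*Truth at the centre.* By (1) and (2), truth at $(M,\sigma)$ agrees with membership in $\Delta$ for the formulas $\alpha$ and $K_z\alpha$. For $K_zt$, choose $c$ with $t\equiv c\in\Delta$. By (De-Re-Knowledge) and (2), $K_zt\in\Delta$ iff $C_z\models t\equiv c$, that is, iff $M,\sigma\models K_zt$. Every static formula is a Boolean combination of formulas of these three kinds. Hence $M,\sigma\models\Delta$. ∎

**Remark 1.** The proof does not use (K), (K-Elimination) or (Structure-Knowledge), so all three can be dropped.

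## 4 Axiomatization of $\mathsf{ELCR}$

Fix the moving player $z$. For static $\varphi$ we define a static formula $\varphi^c$, read "$\varphi$ holds after $z$ moves to $c$", and put
$$\Box_z\varphi:=\bigwedge_c(Rzc\to\varphi^c).$$

**Definition 4.** On $\mathcal L_{\mathsf B}$, let $\alpha^c:=\alpha[c/z]$. Thus $\Box_z\alpha$ is defined and lies in $\mathcal L_{\mathsf B}$. Next let
$$\begin{aligned}
(K_z\alpha)^c&:=\alpha^c\land\big(\mathsf V^c\lor K_z(\mathsf V^c\lor\alpha^c)\big),\\
(K_{z'}\alpha)^c&:=\alpha^c\land\big(\mathsf V^c\lor K_{z'}\Box_z(\mathsf V\lor\alpha)\big),\\
(K_wt)^c&:=\bigvee_d\big(K_w(t\equiv d)\big)^c.
\end{aligned}$$
Extend the translation to $\mathcal L^-$ by letting it commute with $\neg$ and $\land$.

**Lemma 1.** *For static $\varphi$, the formula $[z]\varphi\leftrightarrow\Box_z\varphi$ is valid.*

*Proof.* By symmetry, let $z=x$. Take a pointed model $(M,\sigma)$ and write
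$$\sigma=(a,b),\qquad C_x=\{a\}\times B,\qquad C_y=A\times\{b\}.$$
Let $c$ name a vertex $s\in\mathbf R[a]$, and let $M'$ be the update associated with $\sigma'=(s,b)$. As every successor has a name, it suffices to show that $M',\sigma'\models\varphi$ iff $M,\sigma\models\varphi^c$.

We have $\mathsf R^x(C_x\cup C_y)=(\mathbf R[a]\times B)\cup(\mathbf R[A]\times\{b\})$. Since $b\in B$, its pairs with first coordinate $s$ form $\{s\}\times B$. Since $a\in A$, its pairs with second coordinate $b$ form $\mathbf R[A]\times\{b\}$. So the new cells of $x$ and $y$ are $\{s\}\times B_s$ and $A_s\times\{b\}$, where
$$(A_s,B_s)=\begin{cases}(\{s\},\{b\})&\text{if }s\in\mathbb D^k(b),\\ \big(\mathbf R[A]\setminus\mathbb D^k(b),\ B\setminus\mathbb D^k(s)\big)&\text{otherwise.}\end{cases}\tag{3}$$

For $\varphi\in\mathcal L_{\mathsf B}$ the claim is the substitution property. Let $\varphi=K_w\alpha$. If $\sigma\models\mathsf V^c$, both new cells are $\{\sigma'\}$, and both sides say that $\sigma'\models\alpha$. Otherwise, at $(M,\sigma)$:

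- $K_x(\mathsf V^c\lor\alpha^c)$ says that $\{s\}\times B_s\models\alpha$;
- $K_y\Box_x(\mathsf V\lor\alpha)$ says that $A_s\times\{b\}\models\alpha$.

Each of these implies $\alpha^c$, because both cells contain $\sigma'$. This proves the claim for $K_w\alpha$. It follows for $K_wt$, which is equivalent to $\bigvee_dK_w(t\equiv d)$ in every model, and it is preserved by the Boolean connectives. ∎

Let $\mathbf{ELCR}^*$ be the calculus $\mathbf{ELCR}^-$, with (Tau) and (MP) taken over $\mathcal L$, together with:

- **(Move)** $[z]\varphi\leftrightarrow\Box_z\varphi$, for static $\varphi$.
- **(RE)** From $\varphi_1\leftrightarrow\varphi_2$ infer $\theta_1\leftrightarrow\theta_2$, where $\theta_1,\theta_2\in\mathcal L$ and $\theta_2$ results from $\theta_1$ by replacing an occurrence of $\varphi_1$ with $\varphi_2$.

**Theorem 2.** *$\mathbf{ELCR}^*$ is sound and strongly complete for $\mathsf{ELCR}$.*

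*Proof.* The rule (RE) preserves validity because updates of $k$-sight models are $k$-sight models. With Fact 1 and Lemma 1, this gives soundness.

A formula that is not static has a subformula $[z]\varphi$ with $\varphi$ static. Replace one such occurrence by $\Box_z\varphi$. The result is in $\mathcal L$: if the occurrence lies under a knowledge operator, then $\varphi\in\mathcal L_{\mathsf B}$, and so $\Box_z\varphi\in\mathcal L_{\mathsf B}$. The result has one movement operator fewer, and it is provably equivalent to the original by (Move) and (RE). Hence every formula is provably equivalent to a static one.

If $\Gamma$ is consistent, so is the set of static equivalents of its members. That set has a model by Theorem 1, and the same model satisfies $\Gamma$ by soundness. ∎

**Corollary 1.** *$\mathsf{ELCR}$ and $\mathsf{ELCR}^-$ are compact and decidable.*

*Proof.* By Theorem 2, a finitely satisfiable set is consistent and therefore satisfiable.

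A model has at most $|Cons|$ vertices, and the truth of $\varphi$ involves only $R$ and the predicate symbols of $\varphi$. Up to isomorphism, this leaves a finite, computable list of pointed models. Definition 3 evaluates $\varphi$ effectively in each of them. ∎

## 5 The original recursion axioms

The axiomatization is now complete. This section transfers the result to the calculus $\mathbf{ELCR}$ of [8], which adds (R1)–(R10) below to $\mathbf{ELCR}^-$. We list the axioms for $[x]$; those for $[y]$ arise by exchanging the variables.

Let $(Rx=\mathcal S)$ abbreviate $\bigwedge_{c\in\mathcal S}Rxc\land\bigwedge_{c\notin\mathcal S}\neg Rxc$. The letters $\mathcal S,\mathcal A,\mathcal B$ range over subsets of $Cons$ and have the respective *guards* $(Rx=\mathcal S)$, $(K_yx=\mathcal A)$ and $(K_xy=\mathcal B)$. A right-hand side $\rho$ that mentions some of these letters stands for the conjunction, over all their values, of the implications from their guards to $\rho$. Up to propositional equivalence, the axioms are:

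- **(R1)** $[x]\alpha\leftrightarrow\bigwedge_{c\in\mathcal S}\alpha[c/x]$.
- **(R2)** $[x]\neg\varphi\leftrightarrow\neg[x]\varphi$.
- **(R3)** $[x](\varphi_1\land\varphi_2)\leftrightarrow[x]\varphi_1\land[x]\varphi_2$.
- **(R4)** $[x]K_wt\leftrightarrow\top$, for $t\in Cons\cup\{w\}$.
- **(R5)** $[x]K_xy\leftrightarrow K_xy\lor\bigwedge_{c\in\mathcal S}\big(\mathsf D^kcy\lor\bigwedge_{d\in\mathcal B}(d\not\equiv y\to\mathsf D^kcd)\big)$.
- **(R6)** $[x]K_yx\leftrightarrow\big(\bigwedge_{c\in\mathcal S}\mathsf D^kyc\big)\lor\bigwedge_{d_1,d_2\in\mathcal A}\bigwedge_{e_1,e_2}\big(Rd_1e_1\land Rd_2e_2\land\neg\mathsf D^kye_1\land\neg\mathsf D^kye_2\to e_1\equiv e_2\big)$.
- **(R7)** $[x]K_x\alpha\leftrightarrow[x]\alpha$, if $y$ does not occur in $\alpha$.
- **(R8)** $[x]K_y\alpha\leftrightarrow\alpha$, if $x$ does not occur in $\alpha$.
- **(R9)** $[x]K_x\alpha\leftrightarrow\big(K_xy\land\bigwedge_{c\in\mathcal S}\alpha[c/x]\big)\lor\big(\neg K_xy\land\bigwedge_{c\in\mathcal S}\beta_c\big)$, if $y$ occurs in $\alpha$, where
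$$\beta_c:=(\mathsf D^kcy\land\alpha[c/x])\lor\Big(\neg\mathsf D^kcy\land\bigwedge_{d\in\mathcal B}(\neg\mathsf D^kcd\to\alpha[c/x][d/y])\Big).$$
- **(R10)** $[x]K_y\alpha\leftrightarrow\big(\bigwedge_{c\in\mathcal S}\alpha[c/x]\big)\land\big((\bigwedge_{c\in\mathcal S}\mathsf D^kyc)\lor\bigwedge_{d\in\mathcal A}\bigwedge_e(Rde\land\neg\mathsf D^kye\to\alpha[e/x])\big)$, if $x$ occurs in $\alpha$.

**Fact 2.** *The axioms (R1) and (R3)–(R10) are valid, and hence provable in $\mathbf{ELCR}^*$.*

*Proof.* Validity is checked in Appendix B, using (3). Provability then follows from Theorem 2. ∎

**Theorem 3.** *$\mathbf{ELCR}$ proves every instance of (Move). Consequently, every $\Gamma\subseteq\mathcal L$ that is consistent in $\mathbf{ELCR}$ with (RE) is satisfiable.*

*Proof.* By Theorem 1, all static validities are provable. We derive $[z]\varphi\leftrightarrow\Box_z\varphi$ by induction on static $\varphi$.

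Suppose that $\varphi$ has the form $\alpha$, $K_wt$ or $K_w\alpha$. Then (R1) and (R4)–(R10) give a static $\rho$ such that $[z]\varphi\leftrightarrow\rho$ is provable and, by Fact 2, valid. By Lemma 1, $\rho\leftrightarrow\Box_z\varphi$ is a static validity, which settles this case. Conjunction is handled by (R3).

For negation, by (R2) and the induction hypothesis, it suffices to derive
$$N(\varphi):=(\Box_z\neg\varphi\leftrightarrow\neg\Box_z\varphi).$$
Each $N(z\equiv c)$ is provable by (R2) and the case of $\mathcal L_{\mathsf B}$-formulas. When $c$ names a successor of the position of $z$, the formula $N(z\equiv c)$ says that this is the only successor. So $\big(\bigwedge_cN(z\equiv c)\big)\to N(\varphi)$ is a static validity, and $N(\varphi)$ is provable.

Thus $\mathbf{ELCR}$ with (RE) extends $\mathbf{ELCR}^*$. A set consistent in the former is consistent in the latter, and Theorem 2 applies. ∎

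Theorem 3 cannot be strengthened by adding soundness or by omitting (RE).

**Fact 3.**

1. *If $|Cons|\ge2$, then (R2) has an invalid instance.*
2. *The unsatisfiable formula $\neg K_x[x](x\equiv x)$ is consistent in $\mathbf{ELCR}$ without (RE).*

*Proof.* (1) Take two vertices and $\mathbf R=\mathbf D^2$. Then $[x](x\equiv c)$ and $[x]\neg(x\equiv c)$ are both false.

(2) Fix a model with one vertex. It is its own update. Evaluate formulas in it as usual, except that $K_z\psi$ is declared false whenever $\psi$ contains a movement operator. Under this valuation, $[z]\varphi$ has the value of $\varphi$, and $K_z\alpha$ has the value of $\alpha$. Hence (Tau), (R2) and (R3) are true, and all rules of $\mathbf{ELCR}$ preserve truth. The remaining axioms have no movement operator under a knowledge operator, so they are true by Facts 1 and 2. Thus all theorems are true, and so is $\neg K_x[x](x\equiv x)$. ∎

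## 6 Related approaches

### 6.1 The canonical model approach

The closest work, and the only earlier completeness argument for this logic that we know of, is [8]. The static axioms are due to its authors, including (Knowledge-Ground), which is central to Theorem 1. Their canonical model already has the shape of a cross, and the plan of reducing the dynamic language to the static one is also theirs.

In their model, however, every point is a maximally consistent set. They must therefore show that suitable sets exist, which is where (K-Elimination) enters, and that each is determined by the two positions (their Facts 9 and 10). Two existence lemmas and a truth lemma for all points follow (their Lemmas 1–3). Our proof assigns no theory to the points off the centre. Equivalence (2) replaces these existence and uniqueness arguments, and it follows directly from one axiom.

For movements, (R5), (R6), (R9) and (R10) each describe all moves of a player at once. Fixing the destination first leaves the single computation (3), and it also treats negation correctly.

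### 6.2 Other perspectives

The term structure in Theorem 1 is Henkin's construction [6]. Eliminating dynamic operators by reduction goes back to Plaza [11] and to Baltag, Moss and Solecki [2], and substitutions are used for factual change in [3]. Analysing a nondeterministic update through named deterministic ones is also a known device, used for example in hybrid sabotage logic [4]. The authors of [8] credit Baltag [1] with the idea behind (De-Re-Knowledge).

Wang and Cao [12] showed, by non-standard semantics, that the core reduction axioms alone do not axiomatize public announcement logic. Fact 3(2) is a simple application of their method. More recently, Li and Ghosh [7] have examined which levels of knowledge the players need in order to play the game.

## 7 Conclusion and future work

*Summary.* Static completeness for $\mathsf{ELCR}$ needs only one maximally consistent set, and one computation of the updated cells extends it to a sound and strongly complete calculus for the whole language. Completeness of the calculus of [8] with replacement follows, although that calculus is unsound when there are at least two constants.

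*Future work.* The argument depends on a fixed finite supply of names and on the absence of nested knowledge. Without the first, $\Box_z\varphi$ is no longer a finite formula. Without the second, knowledge away from the centre matters. We have not treated either extension.

## Appendix A. Proof for Fact 1

The propositional and equality principles are classical. (Seriality) and (At-Some-Where) hold by the definition of a structure. The axioms (K), (T), (De-Re-Knowledge) and (Structure-Knowledge) follow directly from the clauses for $K_z$ and from $\sigma\in C_z$. The axiom ($k$-sight) is trivial when $t$ is a constant. It follows from (i) when $t=z$, and from (ii) when $t=z'$.

If $(K_zz'=\mathcal T)$ holds at $\sigma$, then $C_z=\{\sigma[z':=c]:c\in\mathcal T\}$, by (i) and because all vertices are named. This gives (Knowledge-Ground).

The rule (K-Additivity) preserves validity because $\chi_z$ has a constant truth value on each $\sim_z$-class.

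For (K-Elimination), suppose that $\chi_{z'}\land\alpha\land\neg\beta$ holds at $(M,\sigma)$. Replacing $\sim_z$ by the identity gives a $k$-sight model in which $\chi_{z'}\land K_z\alpha\land\neg\beta$ holds at $\sigma$. So if the conclusion of the rule is invalid, its premise is invalid too. ∎

## Appendix B. Proof for Fact 2

We use the notation of Lemma 1, with $s$ ranging over $\mathbf R[a]$. The guards hold exactly when $\mathcal S$, $\mathcal A$ and $\mathcal B$ are the sets of all names of members of $\mathbf R[a]$, $A$ and $B$, respectively.

The axioms (R1) and (R3) follow directly from the clause for $[x]$. The axioms (R4), (R7) and (R8) hold because $w$ and the constants have fixed values on a cell of $w$. For (R8) we also use that $x$ has a move and that her moves leave $y$ fixed. The other four axioms are read off (3).

**(R5).** The left side says that $B_s=\{b\}$ for all $s$. This means that each $s$ satisfies $s\in\mathbb D^k(b)$ or $B\setminus\{b\}\subseteq\mathbb D^k(s)$, which is the second disjunct on the right. The first disjunct says that $B=\{b\}$, and so implies the second.

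**(R9).** The left side says that $\{s\}\times B_s\models\alpha$ for all $s$. When $c$ names $s$, this condition on $s$ is expressed by $\beta_c$. If $K_xy$ holds, then $B_s=\{b\}$, and the condition is also expressed by $\alpha[c/x]$.

For the last two axioms, put $U=\mathbf R[A]\setminus\mathbb D^k(b)$. Then $A_s=\{s\}$ if $s\in\mathbb D^k(b)$, and $s\in A_s=U$ otherwise.

**(R6).** The left side says that every $A_s$ is a singleton. This holds iff $\mathbf R[a]\subseteq\mathbb D^k(b)$ or $|U|\le1$, which is the right side.

**(R10).** The left side says that $A_s\times\{b\}\models\alpha$ for all $s$. This holds iff $\mathbf R[a]\times\{b\}\models\alpha$ and, in addition, either $\mathbf R[a]\subseteq\mathbb D^k(b)$ or $U\times\{b\}\models\alpha$. That is the right side. ∎
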